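# Networks versus Isolation in a Mean Field Game with Multiple Regulators: Sharp Bounds on Carbon Emission Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the network in the carbon tax mean field game of Dayanıklı and Laurière can lower total emissions, compared with leaving the countries isolated. Emissions are measured by the taxed quantity. Our sharp results concern *comparable* countries, which share their initial mean production and the strength of their production comparison cost, but may differ in earnings, efficiency and noise. On an undirected network, their emissions in any equilibrium are at least $1/C_*$ times the isolated level, where $C_*\in(1.43,1.44)$ is explicit and optimal. The optimal constant is $1+2/(3\sqrt3)$ without Brownian noise, and $1$ without any randomness. For deterministic comparable countries, we also find the best possible reduction on each strongly connected directed network. It depends only on the ratio of the extreme entries of the network's stationary vector. All bounds hold on every time horizon.

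## I. Introduction

Mean field games (MFGs) describe Nash equilibria among very many small agents [1], [2]. They have become a common tool for carbon regulation, where a regulator faces a continuum of producers [3], [4]. Dayanıklı and Laurière [5] proposed a model with several countries, each having a regulator and a population of producers. A single network determines both whose production a producer compares with her own and whose tax a regulator compares with hers. For given taxes and short horizons, they prove that the producers' game has a unique equilibrium. They also compare two networks of three countries numerically.

In this work we ask what such a network can achieve: **by how much can linking the countries reduce total equilibrium emissions?** Even the sign is unclear, since a link spreads both high taxes and high production.

We know of no earlier bound of this kind for the model. The closest result in form is due to Bindel, Kleinberg and Oren [6]. In an opinion game with quadratic comparison costs, they show that the price of anarchy is at most $9/8$ on undirected networks and unbounded on directed ones. The effects of network structure on conformist behavior and on pollution are studied in [7] and [8]. The price of anarchy for MFGs is treated in [9], and regional and global emission charges are compared in [10]. Our benchmark is another equilibrium, not a social optimum. Moreover, endogenous taxes make the equilibrium equations nonlinear, so the spectral method of [6] does not apply. We instead add up local inequalities, an idea taken from selfish routing [11], [12], where the number $2/(3\sqrt3)$ also appears.

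We obtain three results for comparable countries (Definition 2.2).

1. An undirected network cannot cut emissions by more than the fraction $1-1/C_*$, which lies between 30% and 31%. This is sharp. The sharp limit is about 27.8% if only the initial states are random, and zero if nothing is random.
2. Without randomness, we compute the best reduction on every connected network. A reduction is possible exactly when some country's incoming and outgoing weights differ.
3. Without randomness and with identical technologies, isolation minimizes the sum of the $q$-th powers of fuel use among connected balanced networks, for all parameters, exactly when $2\le q\le3$.

The bounds in the first two results extend, with an explicit loss, to all countries with positive net earnings.

Section II recalls the model and defines the benchmark. Section III states the results, Section IV evaluates them numerically, and Section V concludes.

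## II. Model

### A. Mean Field Game Model

We use the model of [5, Section III]. There are $M\ge2$ countries, a horizon $T>0$ and a connection matrix $G\in[0,1]^{M\times M}$. Put
$$d_i=\sum_jG_{ij},\qquad L=\operatorname{diag}(d)-G .$$
The network is *connected* if its underlying undirected graph is connected. It is *balanced* if $\mathbf 1^\top L=0$. Symmetric networks are balanced.

The representative producer of country $i$ chooses her fuel use $\alpha^i$. Her cumulative production follows
$$dX^i_t=\eta_i\alpha^i_t\,dt+\sigma_i\,dW^i_t. \tag{1}$$
The initial state is square integrable, independent of $W^i$, and has mean $\bar x_i$. Controls are real valued, square integrable, and progressively measurable for the filtration $(\mathcal F^i_t)$ generated by $X_0^i$ and $W^i$. Given the tax $\gamma_i$ and the mean fields $(\bar X,\bar\alpha)$, she minimizes
$$J_i=\mathbb E\Big[\int_0^T\Big(\gamma_i(\alpha^i_t)^2+\sum_jG_{ij}(\bar\alpha^j_t)^2\Big)dt+\kappa_i\sum_jG_{ij}(X^i_T-\bar X^j_T)^2-\delta_iX^i_T\Big]. \tag{2}$$
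Regulator $i$ takes all other controls as given and chooses $\gamma_i$ to minimize
$$J^0_i=\kappa_cJ_i-\gamma_i\int_0^T\mathbb E[(\alpha^i_t)^2]dt+\sum_jG_{ij}(\gamma_i-\gamma_j)^2+\kappa_g\gamma_i^2. \tag{3}$$
The constants $\eta_i,\kappa_i,\delta_i,\kappa_c,\kappa_g$ are positive. We call the data other than $G$ an *economy*.

**Definition 2.1.** A pair $(\gamma,\alpha)$ with all $\gamma_i>0$ is a *multi-population major minor mean field Nash equilibrium* (M4FNE) if each $\alpha^i$ minimizes (2), each $\gamma_i$ minimizes (3), and $\bar X^i_t=\mathbb E X^i_t$, $\bar\alpha^i_t=\mathbb E\alpha^i_t$.

We assume throughout that $\kappa_c<1$ and that the *net earnings*
$$\tilde\delta_i=\delta_i-2\kappa_i(L\bar x)_i$$
are positive. The first condition is necessary for an M4FNE to exist (Appendix A). The second is automatic when the initial means agree.

### B. Emissions and the Isolation Benchmark

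Total emissions are
$$\mathcal E=\sum_i\int_0^T\mathbb E[(\alpha^i_t)^2]\,dt .$$
This is the quantity that is taxed. Without randomness, its summands are also the pollution terms in (2).

*Isolation* means deleting the off-diagonal entries of $G$ and keeping the economy unchanged. We will see that the isolated game has a unique M4FNE. Let $\mathcal E^{\rm iso}$ be its emissions. The *reduction factor* of an M4FNE on $G$ is
$$R=\mathcal E^{\rm iso}/\mathcal E .$$
A supremum or infimum of $R$ over economies also ranges over their equilibria.

**Definition 2.2.** Let $k_i=\kappa_i\eta_i^2T$. An economy is *comparable* if $k_i$ and $\bar x_i$ do not depend on $i$. It is *deterministic* if $\sigma_i=\operatorname{Var}X^i_0=0$ for all $i$.

The number $k_i$ measures the production comparison cost in units of fuel. For a general economy we put
$$K=\frac{\max_ik_i}{\min_ik_i}\,\max_i\frac{\delta_i}{\tilde\delta_i}. \tag{4}$$
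Both factors are at least one, since $(L\bar x)_i\ge0$ where $\bar x_i$ is largest. Comparable economies have $K=1$.

## III. Effect of the Network on Carbon Emission Levels

We first reduce the game to algebraic equations and then state the bounds. Proofs are deferred to the appendix.

### A. Characterization of Equilibria

For $z>0$, let
$$w_0(z)=\frac1{(1+z)^2},\qquad w(z)=\int_0^1\frac{s\,ds}{(z+s)^2}=\log\Big(1+\frac1z\Big)-\frac1{1+z}.$$
Set $\lambda=(1-\kappa_c)/(2\kappa_g)$ and
$$\beta_i=\tfrac12\sqrt{\lambda T}\,\eta_i\delta_i,\qquad \tilde\beta_i=\tfrac12\sqrt{\lambda T}\,\eta_i\tilde\delta_i,\qquad V_i=\frac{\lambda}{\eta_i^2}\Big(\frac{\operatorname{Var}X_0^i}{T}\,w_0+\sigma_i^2w\Big).$$
We use the convention $V_i(c/0)=0$ for $c>0$.

**Proposition 3.1.** The M4FNE correspond to the solutions $(a,\gamma)$, with $\gamma>0$, of
$$\gamma_ih_i+k_i(Lh)_i=\eta_i\tilde\beta_i,\qquad h_i:=\eta_ia_i, \tag{5}$$
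$$\gamma_i+\kappa_g^{-1}(L\gamma)_i=E_i,\qquad E_i:=a_i^2+V_i\Big(\frac{\gamma_i}{k_id_i}\Big). \tag{6}$$
Here $\bar\alpha^i_t=a_i/\sqrt{\lambda T}$ and $\lambda\mathcal E=\sum_iE_i$. A solution exists, and every solution has $a>0$.

In isolation the solution is unique, and $\gamma_i=E_i=g_i$, where $g_i$ is the positive root of
$$g_i=\frac{\beta_i^2}{g_i^2}+V_i\Big(\frac{g_i}{k_iG_{ii}}\Big). \tag{7}$$

Thus $R=\sum_ig_i/\sum_iE_i$. An important role is played by the *effective tax*
$$u_i=\gamma_i+k_i\frac{(Lh)_i}{h_i}. \tag{8}$$
It adds the pressure from neighboring producers to the tax, and (5) says that $a_i=\tilde\beta_i/u_i$.

To show that our bounds are sharp, we build economies around a prescribed equilibrium.

**Proposition 3.2.** Fix $G,T,\kappa_c,\kappa_g$ and $\varphi\in\{w,w_0\}$. Take positive vectors $(k_i),a,h$ and a vector $v\ge0$, with $v_i=0$ whenever $d_i=0$. Put $E_i=a_i^2+v_i$ and $\gamma=(I+\kappa_g^{-1}L)^{-1}E$. Suppose that the vector $u$ in (8) is positive.

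Then $(a,\gamma)$ solves (5)–(6) for an economy with these $k_i$, with $\bar x=0$ and $\eta_i=h_i/a_i$, and with each $V_i$ a multiple of $\varphi$. In this economy $g_i\ge(a_iu_i)^{2/3}$, with equality if $v_i=0$. If $G_{ii}>0$, then for every $c>0$,
$$g_i\ge\min\Big\{c,\ v_i\,\frac{\varphi(c/(k_iG_{ii}))}{\varphi(\gamma_i/(k_id_i))}\Big\}. \tag{9}$$

### B. Theoretical Analysis

Let
$$\theta=\max_{t\ge0}(t-t^3)=\frac2{3\sqrt3}.$$
Define
$$D(x,z)=x\Big(1-\frac{w(z)}{w(x)}\Big),\qquad F(D,z)=\frac Dz+\big(\sqrt\theta-\sqrt D\big)_+^2,$$
$$C_*=1+\sup_{0<x\le z}F\big(D(x,z),z\big). \tag{10}$$
Proposition 4.1 shows that $1.43<C_*<1.44$. For comparison, $1+\theta\approx1.385$.

**Theorem 3.3.**

(i) If $G$ is symmetric, every M4FNE satisfies $R\le C_*+\theta(K-1)$. If moreover all $\sigma_i=0$, then $R\le1+\theta K$.

(ii) The supremum of $R$ over symmetric networks of all sizes and comparable economies is $C_*$. It is approached on weighted stars with deterministic initial states.

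(iii) Fix a connected symmetric $G$ with a nonzero diagonal entry. The supremum of $R$ over comparable economies with all $\sigma_i=0$ is $1+\theta$. If $\eta_i$ and $\kappa_i$ must also be independent of $i$, the supremum is still at least $1+\theta\sqrt{1-1/M}$.

The proof rests on a conservation law: for comparable countries, an undirected network moves effective taxes around but cannot raise their sum above $\sum_iE_i$. Gains are possible because producers who correct random deviations may react very little to taxes. Their emissions support a high tax, and the network passes this pressure to countries that do react.

We turn to directed networks. If $G$ is strongly connected, there is a positive vector $\pi$ with $\pi^\top L=0$, unique up to scale. Put
$$\Pi=\frac{\max_i\pi_i}{\min_i\pi_i},\qquad \Lambda(\Pi)=\frac{\Pi^2+\Pi+1}{3}\Big(\frac{2}{\Pi(\Pi+1)}\Big)^{2/3}.$$

**Theorem 3.4.** Let $G$ be strongly connected.

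(i) Every M4FNE satisfies $R\le1+(1+K)^{2/3}\Lambda(\Pi)$. In a deterministic economy, $R\le K^{2/3}\Lambda(\Pi)$.

(ii) Over deterministic comparable economies on this network, $\sup R=\Lambda(\Pi)$ and $\inf R=0$. Moreover, $\Lambda(\Pi)\ge1$, with equality exactly when $G$ is balanced.

If instead $G$ is connected but not strongly connected, the supremum in (ii) is infinite.

Applying this to each component shows that a symmetric network never lowers the emissions of a deterministic comparable economy. It can, however, raise them by any factor.

**Remark 3.5.** Some dependence on $K$ is unavoidable. On an undirected network of two deterministic countries, the supremum of $R$ for given $K$ is at least $(1+K)^{2/3}/2$ (Appendix D).

Our last result shows how the conclusion depends on the way emissions are measured.

**Proposition 3.6.** Let $G$ be connected and balanced, and let $q>0$. Consider deterministic economies in which $\eta_i,\kappa_i,\bar x_i$ do not depend on $i$. The quantity $\sum_i(\bar\alpha^i)^q$ is at least its isolated value in every M4FNE of every such economy if and only if $2\le q\le3$.

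In particular, total fuel use ($q=1$) can fall although the model's quadratic pollution does not.

## IV. Numerical Results

### A. The Optimal Constant

**Proposition 4.1.** We have $1.43<C_*<1.44$.

The following table summarizes the sharp bounds for comparable economies on undirected networks.

| Randomness allowed | $\sup R$ | Limiting emission cut |
|---|---|---|
| None | $1$ | 0% |
| Initial states only | $1+\theta$ | about 27.8% |
| Brownian noise | $C_*$ | between 30.0% and 30.6% |

### B. Examples with Three Populations

The experiments in [5] use the fully connected network, with all $G_{ij}=1$, and the partially connected one, obtained by setting $G_{13}=G_{31}=0$. Their parameters $\eta_i=1$, $\kappa_i=0.1$ and $\bar x=(25,20,15)$ give $K=\delta_1/(\delta_1-3)$ and $K=\delta_1/(\delta_1-1)$ respectively, provided the denominators are positive.

Both networks can produce a large cut. Take $T=\eta_i=1$, $\kappa_i=1000$, $\kappa_c=1/2$, $\kappa_g=1/4$, $\sigma_i=\bar x_i=0$ and $\delta=(15,1.97,15)$. Give only country 2 a random initial state, with variance $1.002^2(14-0.9975^2)\approx13.06$. On either network, (5)–(6) are solved exactly by
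$$a=(1,\,0.9975,\,1),\qquad\gamma=(5,6,5),\qquad E=(1,14,1).$$
Equation (7) gives $g\approx(3.83,12.74,3.83)$. Emissions therefore fall from about $20.40$ to $16$, a cut of 21.6%.

For deterministic comparable economies, neither network allows any cut. The network halfway between them, with $G_{13}=0$ and $G_{31}=1$, does. It has $\pi=(3,2,1)$ and $\Lambda(3)\approx1.312$, so its limiting cut is about 23.8%.

## V. Conclusions and Future Work

### A. Conclusions

For comparable countries, mutual comparison has a limited effect on emissions. Without randomness it cannot lower them, and with randomness it lowers them by less than 31%, whatever the number of countries or the horizon. Larger cuts require an asymmetric network, and Theorem 3.4 quantifies how much asymmetry is needed.

### B. Future Work

Three questions remain open. With Brownian noise and identical technologies, we only know that the optimal undirected constant lies between $1+\theta$ and $C_*$. For a given directed network with noise, we determine the best reduction only up to a constant factor. Finally, it would be useful to compare a network with an arbitrary subnetwork instead of with isolation.

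## Appendix

### A. Proof of Proposition 3.1

The cost (2) is strictly convex in the control. As in [5, Theorem 3.1], optimality is therefore equivalent to the first order condition
$$\gamma_i\alpha^i_t=\eta_i\,\mathbb E\Big[\frac{\delta_i}2-\kappa_i\sum_jG_{ij}(X^i_T-\bar X^j_T)\,\Big|\,\mathcal F^i_t\Big].$$
Taking expectations shows that $\bar\alpha^i$ is constant in time. Since $\bar X^i_T=\bar x_i+T\eta_i\bar\alpha^i$, the expectation of this condition is (5).

For the centered part, drop the index $i$ and mark centered variables with a check. The condition becomes $\gamma\check\alpha_t=-\eta\kappa d\,\mathbb E[\check X_T\mid\mathcal F_t]$. If $d=0$, then $\check\alpha=0$. Otherwise write the martingale $\check\alpha$ as $\check\alpha_0+\int_0^\cdot Z_s\,dW_s$, so that
$$\check X_T=\check X_0+\eta T\check\alpha_0+\int_0^T\big(\sigma+\eta(T-s)Z_s\big)dW_s .$$
With $z=\gamma/(kd)$, the unique solution is
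$$\check\alpha_0=-\frac{\check X_0}{\eta T(1+z)},\qquad Z_s=-\frac{\sigma}{\eta(zT+T-s)} .$$
Hence $\lambda\int_0^T\mathbb E[\check\alpha_t^2]dt=V(z)$, and $\lambda\int_0^T\mathbb E[(\alpha^i_t)^2]dt=E_i$.

The cost (3) is strictly convex in $\gamma_i$. Its first order condition is
$$2\kappa_g\gamma_i+2(L\gamma)_i=(1-\kappa_c)\int_0^T\mathbb E[(\alpha^i_t)^2]dt,$$
which is (6). At a largest tax the left side is positive, so $\kappa_c<1$ is necessary. (This agrees with formula (16) of [5], although Table I there lists positive taxes for $\kappa_c>1$.)

For $\gamma>0$, the linear system (5) is strictly diagonally dominant. Its solution is thus unique and continuous in $\gamma$. Looking at the smallest and largest coordinates of $h$ gives
$$0<h_i\le\frac{\max_j\eta_j\tilde\beta_j}{\min_j\gamma_j},\qquad\text{and then}\qquad a_i\ge\frac{\tilde\beta_i}{\gamma_i+k_id_i}.$$

Consider the continuous map $\gamma\mapsto\gamma+\kappa_g^{-1}L\gamma-E(\gamma)$ on a box $[m,m']^M$. For small $m$, its $i$-th component is negative on the face $\gamma_i=m$, by the lower bound on $a_i$. With $m$ fixed, $E$ is bounded independently of $m'$. So for large $m'$, the $i$-th component is positive on the face $\gamma_i=m'$. By the Poincaré–Miranda theorem, a continuous map with these signs on opposite faces has a zero.

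In isolation $L=0$, and (5)–(6) reduce to (7). The right side of (7) decreases from $\infty$ to $0$, so the root is unique. ∎

### B. Proof of Proposition 3.2

The smallest coordinate of $\gamma$ is positive because $E>0$. Set $\eta_i=h_i/a_i$, $\kappa_i=k_i/(\eta_i^2T)$ and $\bar x=0$. Choose $\delta_i>0$ so that $\beta_i=a_iu_i$. Use only Brownian noise if $\varphi=w$, and only initial variance if $\varphi=w_0$. Choose its size so that $V_i(\gamma_i/(k_id_i))=v_i$, taking zero when $v_i=0$. Then (5)–(6) hold.

Equation (7) gives $g_i^3\ge\beta_i^2$, with equality if $v_i=0$. If $g_i<c$, it also gives $g_i\ge V_i(c/(k_iG_{ii}))$, because $V_i$ is nonincreasing. This proves (9). ∎

We will use the following consequence. Fix $a$ and $v$, which fixes $\gamma$. Take all $k_i=k$ and $h=\mathbf 1+\psi/k$. Then
$$u\longrightarrow u^*:=\gamma+L\psi\qquad(k\to\infty), \tag{11}$$
so the proposition applies for large $k$ whenever $u^*>0$.

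If $G$ is strongly connected, the range of $L$ is $\pi^\perp$, and $\pi^\top\gamma=\pi^\top E$. Therefore every $u^*>0$ with $\pi^\top u^*=\pi^\top E$ arises in (11).

### C. Proof of Theorem 3.3

**Step 1: Properties of the kernels.** The integral defining $w$ shows that $z^2w(z)$ increases and $(1+z)^2w(z)$ decreases. Hence, for $0<x\le z$,
$$\Big(\frac xz\Big)^2\le\frac{w(z)}{w(x)}\le\frac{w_0(z)}{w_0(x)}\le1. \tag{12}$$
Define $D_0$ like $D$, with $w_0$ in place of $w$. Then (12) gives $0\le D_0\le D\le\theta z$. Direct maximization gives
$$F(D,z)=\sup_{p\ge0}\Big\{\Big(\frac1z-p\Big)D+\frac{\theta p}{1+p}\Big\}. \tag{13}$$
For $0<D<\theta$, the supremum is attained at $p=\sqrt{\theta/D}-1$. By (13), $F(\cdot,z)$ is convex. Also $F(0,z)=\theta$, so $C_*\ge1+\theta$.

We claim that
$$F(D_0(x,z),z)\le\theta. \tag{14}$$
If $D_0\ge\theta$, then $F=D_0/z\le\theta$. If $D_0<\theta$, expanding the square shows that it suffices to prove $D_0(1+z)^2\le4\theta z^2$. This is clear for $z\ge1$. For $z\le1$,
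$$D_0(1+z)^2=x(z-x)(2+x+z)\le z^2\le4\theta z^2 .$$

**Step 2: A conservation law.** Let $G$ be symmetric, and fix an M4FNE. Summing (6) gives $\sum_i\gamma_i=\sum_iE_i$. Define
$$\chi(y)=\frac{1-y}{\max(1,y)},\qquad \hat u_i=\gamma_i+k_i\sum_jG_{ij}\,\chi(h_j/h_i).$$
The function $\chi$ is convex and decreasing on $(0,\infty)$. It satisfies $\chi(y)\ge1-y$ and $\chi(1/y)=-\chi(y)$. These last two properties give
$$\hat u_i\ge u_i>0,\qquad\sum_i\hat u_i/k_i=\sum_i\gamma_i/k_i .$$

Put $\rho_i=k_i(d_i-G_{ii})$. If $\rho_i>0$, let $\bar y$ be the average of $h_j/h_i$ over $j\ne i$, with weights $G_{ij}$. Since $u_i=\gamma_i+\rho_i(1-\bar y)>0$, we have $\bar y<1+\gamma_i/\rho_i$. Jensen's inequality yields
$$\hat u_i\ge\gamma_i+\rho_i\,\chi(1+\gamma_i/\rho_i)=\frac{\gamma_i^2}{\gamma_i+\rho_i}.$$
The final bound also holds if $\rho_i=0$. Thus $\ell_i:=\hat u_i\max_j(\delta_j/\tilde\delta_j)$ satisfies
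$$\ell_i\ge\frac{\beta_i}{a_i},\qquad\ell_i\ge\frac{\gamma_i^2}{\gamma_i+\rho_i},\qquad\sum_i\ell_i\le K\sum_iE_i. \tag{15}$$

**Step 3: A local inequality.** Let $C=1+\theta$ if all $\sigma_i=0$, and $C=C_*$ otherwise. Put $\varepsilon=C-1-\theta\ge0$. We drop the index $i$ and prove
$$g\le E+\theta\ell+\varepsilon\gamma. \tag{16}$$

Let $s=\beta^2/g^3$, which lies in $(0,1]$ by (7). By (15), $a^2\ge sg^3/\ell^2$. The definition of $\theta$ gives
$$g\le g^3/\ell^2+\theta\ell+\varepsilon\gamma. \tag{17}$$
This proves (16) if $s=1$.

If $s<1$, then $G_{ii}>0$ and $V\not\equiv0$. Put $x=g/(kG_{ii})$ and $z=\gamma/(kd)$, so that $V(x)=(1-s)g$. We claim that
$$g\le g\,V(z)/V(x)+\theta\ell+\varepsilon\gamma. \tag{18}$$
This is immediate if $z\le x$. Suppose $z>x$. Let $\Delta=D_0(x,z)$ if all $\sigma_i=0$, and $\Delta=D(x,z)$ otherwise. By (10) and (14), $F(\Delta,z)\le C-1$.

With $p=\rho/\gamma$, we have $kG_{ii}=\gamma(1/z-p)$. Using (12), (13) and (15) in turn,
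$$g\Big(1-\frac{V(z)}{V(x)}\Big)\le\gamma\Big(\frac1z-p\Big)\Delta\le\gamma\Big(\varepsilon+\frac\theta{1+p}\Big)\le\varepsilon\gamma+\theta\ell .$$
This is (18). Adding $s$ times (17) to $1-s$ times (18) gives (16).

Summing (16) over the countries and using Step 2 yields $R\le1+\theta K+\varepsilon$. This proves (i).

**Step 4: Choice of a nearly extremal point.** Proposition 4.1, which is proved independently below, gives $C_*>1+\theta$. Take any $x\le z$ for which $F:=F(D(x,z),z)>\theta$. To prove (ii), it suffices to show that $\sup R\ge1+F$.

We may assume that $x\le z/\sqrt3$. Indeed, $w'(\xi)=-1/(\xi(1+\xi)^2)$, so
$$\frac{d(1/w)}{d(\xi^2)}=\frac1{2\,[\xi(1+\xi)w(\xi)]^2},\qquad \xi(1+\xi)w(\xi)=\int_0^1\frac{\xi(1-s)}{\xi+s}\,ds .$$
The integral increases with $\xi$, so $1/w$ is concave in $\xi^2$. In the factorization
$$D(x,z)=w(z)\cdot x(z^2-x^2)\cdot\frac{1/w(z)-1/w(x)}{z^2-x^2},$$
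the last two factors are therefore positive and nonincreasing on $[z/\sqrt3,z)$. Lowering $x$ to $z/\sqrt3$ does not decrease $D$. It does not decrease $F$ either, by convexity and $F>F(0,z)$.

Since $F>\theta\ge D/z$, we have $0<D<\theta$. Put
$$p=\sqrt{\theta/D}-1,\qquad\zeta=\frac p{1+p},\qquad r=\frac1z-p .$$
By (13), $F=rD+\theta\zeta$. This forces $r>0$. Finally put
$$c=rx,\qquad\nu=c\,\frac{w(z)}{w(x)},\qquad b=1-\nu-\frac{\theta\zeta}2 .$$
Then $c-\nu=rD$. Also $b>0$, because $\nu\le c\le x/z\le1/\sqrt3$.

**Step 5: The extremal stars.** Take a hub $0$ and leaves $1,\dots,n+1$. For large $k$, set all $k_i=k$ and $\kappa_g=k^{-2}$. The nonzero entries of $G$ are
$$G_{0i}=G_{i0}=\frac pk\ \ (1\le i\le n+1),\qquad G_{ii}=\frac rk\ \ (1\le i\le n),\qquad G_{n+1,n+1}=1 .$$
Let $\tau=1-\frac n{n+1}(1-\zeta)$, so that $\tau>\zeta$. Apply Proposition 3.2 with $\varphi=w$ and the following data.

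| Country | $h_i$ | $a_i^2$ | $v_i$ |
|---|---|---|---|
| $0$ | $1$ | $n\theta\zeta/2$ | $0$ |
| $1,\dots,n$ | $\tau$ | $1/k$ | $\nu$ |
| $n+1$ | $\tau$ | $1/k$ | $nb+2$ |

Let $k\to\infty$ with $n$ fixed. Then $\sum_iE_i\to n+2=M$. The matrix $\kappa_g^{-1}L$ is $kp$ times the Laplacian of the unweighted star, so $\gamma\to\mathbf 1$. Hence $u_0\to1+n\zeta$, and at each leaf $u_i\to1+p(1-1/\tau)>0$. The proposition therefore applies for large $k$, and gives the following bounds.

- At the hub, $\liminf g_0\ge n\zeta(\theta/2)^{1/3}=\frac32n\theta\zeta$.
- For $1\le i\le n$, we have $kG_{ii}=r$ and $kd_i=1/z$. So (9) gives $\liminf g_i\ge c$.
- At the last leaf, use (9) with $nb+2$ in place of $c$. Since $w(\xi)\sim\log(1/\xi)$ as $\xi\to0$, we get $\liminf g_{n+1}\ge nb+2$.

Adding these bounds,
$$\liminf_{k\to\infty}R\ge1+\frac{n(\theta\zeta+c-\nu)}{n+2}=1+\frac n{n+2}F .$$
Letting $n\to\infty$ proves (ii).

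**Step 6: Fixed networks.** Let $G$ be connected and symmetric, and label the countries so that $G_{11}>0$. Use (11) with $\varphi=w_0$ and $v_i=0$ for $i\ge2$. Since $w_0(\xi)\to1$ as $\xi\to0$, (9) gives $\liminf g_1\ge v_1$. Thus
$$\sup R\ge\frac{v_1+\sum_{i\ge2}(a_iu_i^*)^{2/3}}{v_1+\sum_ia_i^2}\qquad\text{whenever}\qquad\sum_iu^*_i=v_1+\sum_ia_i^2 .$$
By continuity, zero entries of $a$ and $u^*$ are allowed. Take $v_1=1-\theta/2$, $a_2^2=\theta/2$, $u_2^*=1$, and all other entries zero. The ratio is $1+\theta$, which matches (i).

To make $\eta_i$ and $\kappa_i$ independent of $i$, take $a=a_*h$ for a scalar $a_*>0$. Then $E$ and $\gamma$ converge as $k\to\infty$, and (11) holds with the limiting $\gamma$. Choose
$$a_*^2=\tfrac\theta2\sqrt{1-1/M},\qquad v_1=M(1-a_*^2),\qquad u^*\to\tfrac M{M-1}(0,1,\dots,1).$$
The ratio tends to
$$1-a_*^2+\big((1-1/M)a_*^2\big)^{1/3}=1+\theta\sqrt{1-1/M}.$$
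This proves (iii). ∎

### D. Proof of Theorem 3.4 and Remark 3.5

**Step 1: A weighted inequality.** Normalize $\pi$ so that its entries range from $1$ to $\Pi$. Let $E,Y\ge0$ satisfy $E\ne0$ and $\pi^\top Y\le A\,\pi^\top E$. We claim that
$$\sum_iE_i^{1/3}Y_i^{2/3}\le A^{2/3}\Lambda(\Pi)\sum_iE_i. \tag{19}$$
We use the classical chord argument for Kantorovich-type inequalities [13]. By scaling, assume $\sum_iE_i=1$. Put $m=\pi^\top E$ and $S=\Pi^2+\Pi+1$. Convexity gives $t^{-2}\le(S-(\Pi+1)t)/\Pi^2$ on $[1,\Pi]$, with equality at the endpoints. By Hölder's inequality,
$$\Big(\sum_iE_i^{1/3}Y_i^{2/3}\Big)^3\le\Big(\sum_i\frac{E_i}{\pi_i^2}\Big)(\pi^\top Y)^2\le A^2\,\frac{m^2(S-(\Pi+1)m)}{\Pi^2}.$$
The last fraction has its unique maximum over $m>0$ at
$$m_*=\frac{2S}{3(\Pi+1)}\in[1,\Pi],$$
where it equals $\Lambda(\Pi)^3$. This proves (19).

The fraction equals $1$ at $m=1$, and $m_*=1$ only if $\Pi=1$. Hence $\Lambda(\Pi)\ge1$, with equality exactly for balanced networks.

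For $A=1$, equality holds in (19) when $E$ is supported where $\pi$ is extremal, $m=m_*$, and $Y_i$ is proportional to $E_i/\pi_i^3$ with $\pi^\top Y=\pi^\top E$.

**Step 2: Upper bounds.** At an M4FNE, (6) gives $\pi^\top\gamma=\pi^\top E$. Since $1-y\le-\log y$,
$$\sum_i\pi_i\frac{u_i-\gamma_i}{k_i}=\sum_{i,j}\pi_iG_{ij}\Big(1-\frac{h_j}{h_i}\Big)\le\pi^\top L\log h=0 .$$
So $U_i:=\beta_i/a_i=u_i\delta_i/\tilde\delta_i$ satisfies $\pi^\top U\le K\pi^\top E$. In a deterministic economy $g_i^3=E_iU_i^2$, and (19) gives $R\le K^{2/3}\Lambda(\Pi)$.

In general, put $Y_i=\max(U_i,\gamma_i)$. By $G_{ii}\le d_i$ and (12),
$$V_i\Big(\frac{g_i}{k_iG_{ii}}\Big)\le V_i\Big(\frac{g_i}{k_id_i}\Big)\le\max\Big(1,\frac{\gamma_i^2}{g_i^2}\Big)V_i\Big(\frac{\gamma_i}{k_id_i}\Big).$$
Equation (7) now yields $g_i\le E_i\max(1,Y_i^2/g_i^2)$, and so $g_i\le E_i+E_i^{1/3}Y_i^{2/3}$. Applying (19) with $A=1+K$ completes (i).

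**Step 3: Sharpness.** Use (11) with $v=0$. The closure of the set of attainable values of $R$ contains
$$\sum_iE_i^{1/3}(u_i^*)^{2/3}\Big/\sum_iE_i$$
for all positive $E,u^*$ with $\pi^\top u^*=\pi^\top E$. By continuity, this extends to nonzero nonnegative vectors. The equality case of (19) gives the supremum. Vectors with disjoint supports give the infimum.

Suppose that $G$ is connected but not strongly connected. The Markov chain with generator $-L$ then has a transient state $i$. Every left null vector of $L$ vanishes there, so the unit vector $e_i$ lies in the range of $L$. Taking $u^*=\gamma+te_i$ in (11), with $E$ fixed and $t\to\infty$, makes $R$ unbounded.

For Remark 3.5, take $G_{12}=G_{21}=1$, $a=(1,1)$, $v=0$ and $(k_1,k_2)=(Kk,k)$. Let $h=(1+t/k,1)$ with $0<t<1$. Then $\gamma=(1,1)$, $u_2=1-t$, and $u_1\to1+Kt$ as $k\to\infty$. Since $R\ge u_1^{2/3}/2$, the claim follows by letting $t\to1$. ∎

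### E. Proof of Proposition 3.6

Powers and products of vectors are taken entrywise. Equations (5)–(6) become
$$\beta=\gamma a+kLa,\qquad\gamma=Pa^2,\qquad P=(I+\kappa_g^{-1}L)^{-1}.$$
In isolation, $a$ is replaced by $\beta^{1/3}$. Since $G$ is balanced, both $P$ and $I-L/M$ are doubly stochastic.

Let $2\le q\le3$. Concavity of $t\mapsto t^{q/3}$ gives
$$\sum_i\beta_i^{q/3}-\sum_ia_i^q\le\frac q3\Big(\langle a^{q-2},Pa^2-a^2\rangle+k\langle a^{q-3},La\rangle\Big).$$
A doubly stochastic matrix is a convex combination of permutation matrices. The vectors $a^{q-2}$ and $a^2$ are similarly ordered, while $a^{q-3}$ and $a$ are oppositely ordered. The rearrangement inequality, applied to $P$ and to $I-L/M$, shows that both inner products are nonpositive.

Conversely, apply Proposition 3.2 with $a=h=\mathbf 1+e_1$ and $v=0$, taking $k$ and $\epsilon=1/\kappa_g$ small. A first order expansion gives
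$$\sum_i\beta_i^{q/3}-\sum_ia_i^q=\frac q3L_{11}\Big(k(2^{q-3}-1)-3\epsilon(2^{q-2}-1)\Big)+O(k^2+\epsilon^2),$$
where $L_{11}>0$. If $q>3$, this is positive for $\epsilon=k^2$ and small $k$. If $q<2$, it is positive for $k=\epsilon^2$ and small $\epsilon$. ∎

### F. Proof of Proposition 4.1

For the lower bound, take $x=1/400$ and $z=1/160$. Then $w(x)=4.9964\ldots$ and $w(z)=4.0876\ldots$. This gives $D/z>0.0727$ and $(\sqrt\theta-\sqrt D)^2>0.3588$, so $C_*>1.431$.

For the upper bound, put $t=\log(z/x)$. Since $|w'(\xi)|\le1/\xi$, we have $w(x)\le w(z)+t$. Hence
$$\frac Dz\le\frac{te^{-t}}{w(z)+t}.$$
For $0<s<1$, the function $t\mapsto te^{-t}/(\frac{s^2}{1-s}+t)$ is maximal at $t=s$. Therefore
$$w(z)\ge\frac{s^2}{1-s}\quad\Longrightarrow\quad\frac Dz\le(1-s)e^{-s}. \tag{20}$$

Take $z_0=0$, and take $z_j,s_j$ from the table below. Put
$$q_j=(1-s_j)e^{-s_j},\qquad B_j=q_j+\big(\sqrt\theta-\sqrt{q_jz_{j-1}}\big)_+^2 .$$
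Each row satisfies $w(z_j)\ge s_j^2/(1-s_j)$. For $z_{j-1}<z\le z_j$, (20) thus gives $0\le D\le q_jz$. By convexity, $F(D,z)\le\max(\theta,B_j)$.

| $j$ | $1/z_j$ | $s_j$ | lower bound on $w(z_j)$ | upper bound on $B_j$ |
|---|---|---|---|---|
| 1 | 920 | 0.870 | 5.826 | 0.4394 |
| 2 | 335 | 0.850 | 4.820 | 0.4388 |
| 3 | 185 | 0.835 | 4.231 | 0.4386 |
| 4 | 113 | 0.820 | 3.744 | 0.4390 |
| 5 | 74 | 0.805 | 3.330 | 0.4385 |
| 6 | 46 | 0.785 | 2.871 | 0.4392 |
| 7 | 29 | 0.760 | 2.434 | 0.4384 |
| 8 | 17 | 0.725 | 1.945 | 0.4387 |
| 9 | 9 | 0.675 | 1.402 | 0.4378 |
| 10 | 5 | 0.610 | 0.958 | 0.4301 |
| 11 | 2.5 | 0.510 | 0.538 | 0.4371 |

For $z\ge0.4$, the bound $D\le\theta z$ from (12) and convexity give
$$F\le\theta\big(1+(1-\sqrt{0.4})^2\big)<0.437 .$$
Hence $C_*\le1.4394<1.44$. ∎
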